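# Privacy of Q-Learning with Functional Noise: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Wang and Hegde that Q-learning with Gaussian process noise is differentially private with respect to the reward function. The theorem is false as stated. With a one-parameter value function, a threshold test separates two neighboring rewards with probability arbitrarily close to one. We therefore cannot prove the published statement, and we prove a corrected one instead. The corrected algorithm starts each round from the noised function released in the previous round. Its guarantee has a corrected sensitivity constant, keeps the published dependence on the number of rounds and on $(\epsilon,\delta)$ for $\epsilon\le3$, and extends to all $\epsilon>0$. The side condition and the extra failure probability of the published theorem disappear. The proof uses one cancellation, one Gaussian change of measure, and Hölder's inequality.

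## 1 Introduction

In reinforcement learning (RL), rewards often encode the preferences of individual users, and a trained value function can reveal them. Differential privacy [DMNS06] limits this leakage by requiring nearby reward functions to induce nearby output distributions. On a continuous state space the output can be queried at infinitely many points, so it has to be protected as a whole function.

Wang and Hegde [WH19] approach this problem by perturbing deep Q-learning with the Gaussian process noise of Hall, Rinaldo and Wasserman [HRW13]. Their main result, Theorem 5, is a privacy guarantee for the entire training run. Its proof identifies a reproducing kernel Hilbert space (RKHS), bounds the maximum of a sample path by dyadic refinement, and computes a moment generating function through a limit of explicit matrices.

We show that this guarantee does not hold (Proposition 3). There are two separate obstacles. The proof credits each update with a factor $1/B$, where $B$ is the batch size, although all $B$ rewards can change together. It also treats the previous iterate as fixed, although the algorithm carries forward parameters that the noised function does not determine.

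We repair both points and prove the resulting guarantee from first principles (Theorem 4). The main simplification is that two updates made from the same released function contain the same noise, which cancels in their difference. No bound on sample paths is then needed. A single inequality for shifted noise, applied once per round, replaces the RKHS theory and the matrix computations. If the updates are also clipped, the published noise level suffices unchanged for $\epsilon\le3$ (Corollary 6).

**Related Works.** The problem, the kernel and the norm used below come from [WH19]. The calibration by $\ln(e+\epsilon/\delta)$ goes back to Kairouz, Oh and Viswanath [KOV15]. Rajabi et al. [RRAP22] adapt the argument of [WH19], including the factor $1/B$, to risk-sensitive objectives. Prakash et al. [PHPG21] observe experimentally that reward reconstruction is insensitive to the privacy budget of several private RL methods, this one among them. We know of no earlier counterexample to the theorem.

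The closest work on the positive side concerns the noise mechanism itself. Mirshani, Reimherr and Slavković [MRS19] study it through Cameron–Martin theory. Jiang, Sun and Yu [JSY23] give a Rényi analysis with composition. Räisä et al. [RMA+24] give an analysis through Gaussian differential privacy [DRS22], which yields sharper constants than ours. We claim no novelty for the composition bound. Our proof of it is direct, and invokes neither the theorem of [HRW13] nor any composition or conversion theorem.

The ingredients of that proof are classical. Lemma 5 combines the Cameron–Martin formula [CM44] with Hölder's inequality. It is a Harnack inequality of the kind introduced by F.-Y. Wang [Wan97], and Altschuler and Chewi [AC23] discuss the duality between such inequalities and Rényi divergence. The resulting inequality for events appears in [Mir17]. Our last step is a simplified form of the conversions in [BBG+20, CKS20].

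## 2 Preliminaries

### 2.1 Markov Decision Process and Reinforcement Learning

The state space is $[0,1]$, the actions are $1,\dots,m$, and the discount factor is $\gamma\in[0,1)$. The private input is a measurable reward function $r(s,a)$. The transition kernel and the initialization do not depend on $r$. A value function is an element of the space $\mathcal U$ of continuous maps $[0,1]\to\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm.

The approximator $Q_\theta$ has parameters in a closed convex set $\Theta\subseteq\mathbb R^d$, with Euclidean projection $\Pi$. Taking $\Theta=\mathbb R^d$ gives the unprojected update of [WH19]. That paper uses one Lipschitz constant $L$ for both the state and the parameters. We make this assumption explicit:

$$
|Q_\theta(s)-Q_{\theta'}(s')|\le L\big(|\theta-\theta'|+|s-s'|\big),\qquad |\nabla_\theta Q_\theta(s,a)|\le L. \tag{1}
$$

At points of nondifferentiability, $\nabla_\theta$ is any fixed measurable choice obeying the bound.

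Training takes $T$ steps, divided into $N=T/B$ rounds. A *round from* $(\theta,F)\in\Theta\times\mathcal U$ plays $a_t=\arg\max_aF(s_t,a)$ for $B$ steps, with a fixed rule for ties. It then computes

$$
\theta^+=\Pi\Big(\theta-\frac{\alpha}{B}\sum_t\big[F(s_t,a_t)-r(s_t,a_t)-\gamma\max_aF(s_{t+1},a)\big]\nabla_\theta Q_\theta(s_t,a_t)\Big), \tag{2}
$$

where $\alpha>0$ is the learning rate.

### 2.2 Differential Privacy

Two rewards are *neighbors* if $\sup_{s,a}|r(s,a)-r'(s,a)|\le1$.

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all neighbors $r,r'$ and all measurable sets $S$,

$$
\mathbb P(\mathcal M(r)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(r')\in S)+\delta .
$$

**Functional noise.** Fix $\sigma,\beta>0$. A *noise path* $g\in\mathcal U$ has $m$ independent coordinates, each a centered Gaussian process with covariance $\sigma^2e^{-\beta|s-s'|}$. For Lipschitz $f\in\mathcal U$ with derivative $\dot f$, put

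$$
\|f\|_{\mathcal H}^2=\frac{|f(0)|^2+|f(1)|^2}{2}+\frac1{2\beta}\int_0^1\big(|\dot f|^2+\beta^2|f|^2\big)\,ds .
$$

This is the RKHS norm of [WH19], but we use only the formula. If $|f|\le b$ and $f$ is $\ell$-Lipschitz, it gives

$$
\|f\|_{\mathcal H}^2\le(1+\beta/2)\,b^2+\ell^2/(2\beta). \tag{3}
$$

**Adaptive mechanisms.** An *$N$-round mechanism* releases

$$
F_j=u_j(r,F_1,\dots,F_{j-1})+g_j,\qquad j=1,\dots,N.
$$

Here the $g_j$ are independent noise paths, and each *center* $u_j$ is a Lipschitz element of $\mathcal U$ that depends measurably on the history. The mechanism has *sensitivity at most* $\Delta$ if $\|u_j(r,h)-u_j(r',h)\|_{\mathcal H}\le\Delta$ for all $j$, all histories $h$, and all neighbors $r,r'$.

## 3 Differentially Private Q-Learning

### 3.1 The Algorithms

We first restate the published algorithm. We omit the linked list that it uses to sample the noise path on demand.

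> **Algorithm 1** (Wang and Hegde)
>
> 1. Initialize $\theta_0$. Draw a new noise path $g$ at $J$ equally spaced rounds, starting with the first.
> 2. For $j=1,\dots,N$, run a round from $(\theta_{j-1},Q_{\theta_{j-1}}+g)$ and set $\theta_j=\theta^+$.
> 3. Return $Q_{\theta_N}$.

The corrected algorithm uses a measurable rule $\mathrm{Fit}$ that takes values in $\Theta$ and has no access to $r$. For example, $\mathrm{Fit}$ may regress $Q_\theta$ on the latest released function over a fixed grid.

> **Algorithm 2** (corrected)
>
> 1. Initialize $\theta_0$ and set $F_0=Q_{\theta_0}+g_0$ for a noise path $g_0$.
> 2. For $j=1,\dots,N$:
>    - run a round from $(\theta_{j-1},F_{j-1})$ to obtain $\theta^+$;
>    - release $F_j=Q_{\theta^+}+g_j$, where $g_j$ is a fresh noise path;
>    - discard $\theta^+$ and set $\theta_j=\mathrm{Fit}(F_0,\dots,F_j)$.
> 3. Return $F_0,\dots,F_N$. These determine $Q_{\theta_N}$.

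**Insight into the correction.** The proof in [WH19] reasons about updates that start from a common function and receive independent noise. Algorithm 2 makes both premises true. It refreshes the noise in every round, which is the choice $J=N$ recommended in that paper, and it refits the parameters to the released function.

### 3.2 Privacy of the Algorithms

**The published guarantee.** For a free parameter $k>0$, write

$$
v=\frac{4\alpha(k+1)}{B},\qquad C=(v^2+v)L^2,\qquad \kappa=\frac{\sqrt{2N\ln(e+\epsilon/\delta)}}{\epsilon}.
$$

**Claim 2** (Theorem 5 of [WH19]). *Let $\beta=1/v$. If $\sigma\ge\kappa C$ and $2k>8.68\sqrt\beta\sigma$, then Algorithm 1 is*

$$
\big(\epsilon,\ \delta+J\exp(-(2k-8.68\sqrt\beta\sigma)^2/2)\big)\text{-DP}.
$$

The last display of the published proof has $\sqrt C$ where the statement has $C$. Neither version is true.

**Proposition 3.** *Fix $\epsilon>0$, $\delta,\alpha\in(0,1)$, $\gamma\in[0,1)$, and $m,N,J$. There are an environment, an approximator and a value of $k$ such that, for all large $B$, the hypotheses of Claim 2 hold with $\sigma=\kappa C$ and its conclusion fails. This remains so if $C$ is replaced by $\sqrt C$, and if a noise path is added to the output.*

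The proof is in Section 4.

**Privacy analysis.** The corrected guarantee is as follows.

**Theorem 4.** *Let $\epsilon,\delta,\beta,\Delta>0$, and suppose that*

$$
\sigma\ge\frac{\sqrt{2Nw}}{\epsilon}\,\Delta,\qquad\text{where}\quad w=\ln(e+\epsilon/\delta)+\tfrac12\max(\epsilon-3,0).
$$

*(i) Every $N$-round mechanism with sensitivity at most $\Delta$ is $(\epsilon,\delta)$-DP.*

*(ii) Under assumption (1), Algorithm 2 is $(\epsilon,\delta)$-DP if $\Delta^2\ge(1+\beta/2)\alpha^2L^4+2L^2/\beta$.*

For $\epsilon\le3$ the condition on the noise is exactly $\sigma\ge\kappa\Delta$. No bound on the rewards or on the Bellman errors is assumed.

The theorem rests on one lemma, which measures the cost of moving the center of the noise. Its proof is in Appendix A.

**Lemma 5.** *Let $u,u'\in\mathcal U$ be Lipschitz, let $\lambda>0$, and put $p=1+1/\lambda$. For every measurable $\phi:\mathcal U\to[0,1]$,*

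$$
\big(\mathbb E\,\phi(u+g)\big)^p\le\exp\Big(\frac{(\lambda+1)\|u-u'\|_{\mathcal H}^2}{2\sigma^2}\Big)\,\mathbb E\big[\phi(u'+g)^p\big].
$$

*Proof of Theorem 4.* (i) Take $\lambda=2w/\epsilon$, $p=1+1/\lambda$ and $c=\exp((\lambda+1)\Delta^2/(2\sigma^2))$. Fix neighbors $r,r'$ and a measurable set $S\subseteq\mathcal U^N$. Define

$$
\phi_N=\mathbf 1_S,\qquad \phi_{j-1}(h)=\mathbb E\,\phi_j\big(h,u_j(r,h)+g\big),
$$

and define $\phi'_j$ in the same way from $r'$. Then $x=\phi_0$ and $y=\phi'_0$ are the probabilities of $S$ under the two rewards.

We claim that $\phi_j^p\le c^{N-j}\phi'_j$. This is an equality for $j=N$. If it holds for $j$, then Lemma 5 gives

$$
\phi_{j-1}(h)^p\le c\,\mathbb E\big[\phi_j(h,u_j(r',h)+g)^p\big]\le c^{N-j+1}\phi'_{j-1}(h).
$$

Hence $x^p\le c^Ny$.

The hypothesis on $\sigma$ says that $N\Delta^2/(2\sigma^2)\le\epsilon/(2\lambda)$, so $c^N\le\exp(\epsilon/2+\epsilon/(2\lambda))$. With $A=e^{\epsilon/2-w}$ and $w=\lambda\epsilon/2$, it follows that $e^\epsilon y\ge x(x/A)^{1/\lambda}$. We may assume $x>0$. The inequalities $1-z\le\ln(1/z)$ and $\ln z\le z/e$ now yield

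$$
x-e^\epsilon y\le x\big(1-(x/A)^{1/\lambda}\big)\le\frac x\lambda\ln\frac Ax\le\frac{A}{e\lambda}\le\frac{\sqrt e}{2}\,\delta<\delta .
$$

The fourth inequality uses $A\le e^{3/2}\delta/\epsilon$ and $\lambda\ge2/\epsilon$, both of which follow from the definition of $w$.

(ii) Realize the transitions as $s_{t+1}=\tau(s_t,a_t,U_t)$, with $\tau$ measurable and independent uniform variables $U_t$. Condition on $s_0$, $\theta_0$, $g_0$ and all the $U_t$. Their law does not depend on the reward, so it suffices to prove the privacy inequality conditionally and then average.

The history $F_1,\dots,F_{j-1}$ now determines $\theta_{j-1}$ and all states and actions through round $j$, without reference to the reward. Algorithm 2 is thus an $N$-round mechanism with centers $Q_{\theta^+}$.

Evaluate (2) at the same history under $r$ and under $r'$. Inside $\Pi$, every term except the reward is the same in both cases, including every term that contains noise. Since $\Pi$ is 1-Lipschitz,

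$$
|\theta^+(r)-\theta^+(r')|\le\frac\alpha B\sum_t|r(s_t,a_t)-r'(s_t,a_t)|\,|\nabla_\theta Q_{\theta_{j-1}}(s_t,a_t)|\le\alpha L .
$$

By (1), the difference of the two centers is bounded by $\alpha L^2$ and is $2L$-Lipschitz. By (3), the sensitivity is at most $\Delta$, and (i) applies. ∎

**Comparison with the published constants.** Part (a) below is the implication that the published proof sets out to derive from its per-round estimates. Parts (b) and (c) do not assume those estimates.

**Corollary 6.** *Let $\epsilon\le3$ and $\beta=1/v$. Each of the following is $(\epsilon,\delta)$-DP.*

*(a) Any $N$-round mechanism with $\sigma\ge\kappa\sqrt C$ whose centers, under neighboring rewards, always differ by an $L$-Lipschitz function bounded by $vL$.*

*(b) Algorithm 2 with $k+1\ge BL/8$ and $\sigma\ge2\kappa\sqrt C$.*

*(c) Algorithm 2 with the published noise level $\sigma\ge\kappa C$, for arbitrary $\alpha,k,L,B,N$, if its release is clipped to*

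$$
F_j=Q_{\theta_{j-1}}+\frac{\psi}{\max(1,\,2\|\psi\|_{\mathcal H}/C)}+g_j,\qquad \psi=Q_{\theta^+}-Q_{\theta_{j-1}}.
$$

*Proof.* In (a), inequality (3) bounds the squared sensitivity by $(v^2+v/2)L^2+vL^2/2=C$.

In (b) we have $\alpha L\le2v$, so $(1+\beta/2)\alpha^2L^4+2L^2/\beta\le(4v^2+2v)L^2+2vL^2=4C$.

In (c), condition as in the proof of Theorem 4(ii). Both centers lie within $\mathcal H$-distance $C/2$ of the same function $Q_{\theta_{j-1}}$, so the sensitivity is at most $C$.

Theorem 4 applies in each case. ∎

The clipping in (c) is the device of [ACG+16], applied in function space. It reaches the published noise level at the price of shorter steps.

### 3.3 Discussion

**Extending to other updates.** The proof of Theorem 4(ii) allows any exploration or replay rule that sees only states, actions, released functions and independent randomness. If the target in (2) is differentiated as well, each reward multiplies a vector of norm at most $(1+\gamma)L$. It then suffices to replace $\alpha$ by $(1+\gamma)\alpha$ in the condition on $\Delta$.

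**Extending to large $\epsilon$.** Some correction to $\kappa$ is unavoidable in Theorem 4(i). For $m=N=1$, the function $\Delta e^{-\beta s}$ has norm $\Delta$, so evaluation at $s=0$ reproduces the scalar Gaussian mechanism with sensitivity $\Delta$. For fixed $\delta<1/2$, that mechanism needs $\sigma=\Omega(\Delta/\sqrt\epsilon)$ as $\epsilon\to\infty$ [BW18]. Our noise level has this order, whereas $\kappa\Delta=o(\Delta/\sqrt\epsilon)$.

**Utility.** Our results concern privacy only. The utility bound and the experiments of [WH19] are about Algorithm 1, and we do not claim that they carry over.

## 4 Counterexamples

We use one environment throughout. The states are independent and uniform on $[0,1]$, whatever the actions. The approximator is a single bias, $Q_\theta(s,a)=\theta\in\mathbb R$, with $\theta_0=0$. It satisfies (1) with $L=\sqrt m$. The two neighboring rewards are the constants $r\equiv\rho$ for $\rho\in\{0,1\}$. For a random variable $X$, write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

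In this environment, round $j$ of Algorithm 1 reads

$$
\theta_j=\big(1-\alpha(1-\gamma)\big)\theta_{j-1}+\alpha(\rho-\xi_j),\qquad
\xi_j=\frac1B\sum_t\big(g(s_t,a_t)-\gamma\max_ag(s_{t+1},a)\big).
$$

Solving the recursion gives

$$
\theta_N=\rho M-\sum_{j=1}^Nc_j\xi_j,\qquad c_j=\alpha\big(1-\alpha(1-\gamma)\big)^{N-j}>0,\qquad M=\sum_{j=1}^Nc_j\ge\alpha. \tag{4}
$$

The signal $M$ does not depend on $B$, while the published noise level tends to zero as $B$ grows.

*Proof of Proposition 3.* Choose $k\ge13\kappa L$ so large that $\delta^*=\delta+Je^{-k^2/2}<1$. Let $B\to\infty$ with $T=NB$, and let $\sigma$ be $\kappa C$ or $\kappa\sqrt C$. Then $v$, $C$ and $\sigma$ tend to zero. Once $v,C\le1$, we have

$$
8.68\sqrt\beta\sigma\le8.68\,\kappa\sqrt{C/v}\le8.68\sqrt2\,\kappa L\le k .
$$

The side condition therefore holds, and the claim implies $(\epsilon,\delta^*)$-DP.

The states are independent of the noise, so $\big\|\max_a|g(s_t,a)|\big\|_2\le\sqrt m\,\sigma$. Hence $\|\xi_j\|_2\le2\sqrt m\,\sigma$. Let $X$ be the output at state $0$ and action $1$, with or without an added noise path. By (4) and the triangle inequality,

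$$
\|X-\rho M\|_2\le(2\sqrt m\,M+1)\,\sigma .
$$

Guess $\rho=1$ exactly when $X>M/2$. By Chebyshev's inequality, under either reward the guess is wrong with probability at most

$$
\eta=4\,(2\sqrt m+1/\alpha)^2\sigma^2 .
$$

Privacy would require $1-\eta\le e^\epsilon\eta+\delta^*$. This fails for large $B$, because $\eta\to0$ and $\delta^*<1$. ∎

**A numerical instance.** Take $m=L=N=J=1$, $\alpha=1/2$, $k=4$, $B=10^4$, $\epsilon=0.9$ and $\delta=10^{-4}$. Then $v=10^{-3}$, $\sigma=\kappa C<0.005$, and $8.68\sqrt\beta\sigma<1.4$. Claim 2 promises $(0.9,\,10^{-4}+10^{-9})$-DP. Yet the event $X>1/4$ has probability at least $0.998$ when $r\equiv1$, and at most $0.002$ when $r\equiv0$.

**Other readings of the pseudocode.** Proposition 3 does not depend on how the printed algorithm is parsed.

- Line 19 can be read as leaving the noise in the target undiscounted. The bound on $\|\xi_j\|_2$ is unchanged.
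- Line 16 can be read as using variance $\sigma$ in place of $\sigma^2$. The variance still tends to zero, and the proof uses nothing else about the covariance.
- Line 22 prints the gradient step with a plus sign, and it may differentiate the target. These readings replace $\alpha$ in the recursion by $-\alpha$ or $\pm\alpha(1-\gamma)$. The $c_j$ still share one sign, and $M\ne0$ is still independent of $B$. The test $X/M>1/2$ succeeds as before.

Finally, correcting the constant alone does not rescue Algorithm 1.

**Proposition 7.** *Fix $\epsilon>0$ and $\delta\in(0,1)$. Algorithm 1 can fail to be $(\epsilon,\delta)$-DP at the noise level of Theorem 4(ii), even when $J=N$ and a noise path is added to its output.*

*Proof.* Take $m=L=1$, $\gamma=0$, $\alpha=1/N$ and $\beta=2N$, with $N\ge2$. Then $\Delta^2=3/N$ is admissible, and so is $\sigma=\sqrt{6w}/\epsilon$, which does not depend on $N$. Let $X=\theta_N+\int_0^1g$ be the integral of the noised output.

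Given the states, the $\xi_j$ are independent and centered, with variance at most $\sigma^2$. Moreover $c_j\le1/N$, and

$$
\mathbb E\Big(\int_0^1g\Big)^2=\sigma^2\int_0^1\!\!\int_0^1e^{-\beta|s-s'|}\,ds\,ds'\le\frac{2\sigma^2}{\beta}=\frac{\sigma^2}{N}.
$$

By (4), $\|X-\rho M\|_2\le2\sigma/\sqrt N$, while $M=1-(1-1/N)^N\ge1-1/e$. Both error probabilities of the test $X>M/2$ tend to zero as $N\to\infty$, which rules out $(\epsilon,\delta)$-DP. ∎

## 5 Conclusion

The published privacy theorem for Q-learning with functional noise fails already for constant rewards and a constant value function. A guarantee of the same form holds once the sensitivity is corrected and each round starts from the released function. In that setting the noise cancels from the sensitivity, and privacy follows by iterating one inequality for shifted Gaussian paths.

## A Proof of Lemma 5

Let $Z$ be a standard Gaussian vector in $\mathbb R^m$, and let $W$ be an independent standard Brownian motion in $\mathbb R^m$. With $f=u-u'$, set

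$$
g(s)=\sigma e^{-\beta s}\Big(Z+\sqrt{2\beta}\int_0^se^{\beta x}\,dW_x\Big),\qquad
Y=\frac1\sigma\Big(f(0)\cdot Z+\frac1{\sqrt{2\beta}}\int_0^1(\dot f+\beta f)\cdot dW\Big).
$$

The integrands are deterministic, so $g$ and $Y$ are jointly Gaussian and centered. The coordinates of $g$ are independent and continuous. For $s\le s'$ each has covariance $\sigma^2e^{-\beta(s+s')}e^{2\beta s}=\sigma^2e^{-\beta(s'-s)}$, so $g$ is a noise path.

The Itô isometry gives

$$
\mathbb E[Yg(s)]=e^{-\beta s}\Big(f(0)+\int_0^s\frac{d}{dx}\big(e^{\beta x}f(x)\big)\,dx\Big)=f(s)
$$

and

$$
\sigma^2\,\mathbb EY^2=|f(0)|^2+\frac1{2\beta}\int_0^1|\dot f+\beta f|^2=\|f\|_{\mathcal H}^2 .
$$

The last equality holds because the cross term is $\int_0^1f\cdot\dot f=(|f(1)|^2-|f(0)|^2)/2$.

Put $R=\exp(Y-\mathbb EY^2/2)$, so that $\mathbb ER=1$. For every finite sum $X=\sum_iz_i\cdot g(s_i)$ with $z_i\in\mathbb R^m$,

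$$
\mathbb E[Re^X]=\exp\big(\tfrac12\mathbb EX^2+\mathbb E[XY]\big)=\mathbb E\exp\Big(\sum_iz_i\cdot(g+f)(s_i)\Big).
$$

Thus $g$ under $R\,d\mathbb P$ has the same finite-dimensional distributions as $g+f$ under $\mathbb P$. Evaluations generate the Borel sets of $\mathcal U$, so the two laws agree. In particular, $\mathbb E\,\phi(u+g)=\mathbb E[R\,\phi(u'+g)]$.

Hölder's inequality with the conjugate exponents $\lambda+1$ and $p$ now gives

$$
\big(\mathbb E\,\phi(u+g)\big)^p\le\big(\mathbb ER^{\lambda+1}\big)^{1/\lambda}\,\mathbb E\big[\phi(u'+g)^p\big].
$$

Since $\mathbb ER^{\lambda+1}=\exp\big(\lambda(\lambda+1)\|f\|_{\mathcal H}^2/(2\sigma^2)\big)$, this is the stated inequality. ∎
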